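# Asynchrony Undoes Secure Aggregation in Vertical Federated Learning with Backward Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning (VFL) has two common defenses for features: partial inner products are added by secure aggregation, and their sum is unchanged when the features are rotated. The VFB² framework of Zhang et al. (2021) combines these defenses with two levels of asynchrony. We determine how much protection survives for ℓ₂-regularized logistic regression trained by VFB²-SGD.

Call two coordinates *in lockstep* if they are read and written in the same order. Rotations inside a lockstep class are undetectable. We prove that, for data in general position, an honest-but-curious party recovers every class up to such a rotation, in polynomial time and from the backward messages alone. This holds under ideal secure aggregation and an unknown, sample-independent schedule with bounded delay. It requires a small step size and a non-negligible rate of disagreement between classes. The number of messages can be nearly linear in the number of samples.

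Thus asynchrony between parties reveals each party's Gram matrix, and lock-free threads reveal the raw feature columns up to order and sign. The messages of a synchronous run reveal nothing about the features beyond their joint Gram matrix.

## 1 Introduction

In VFL, several parties hold different features of the same samples and train one model together. Zhang et al. (2021) proposed VFB² for the case where only some parties hold labels. An active party obtains the score $w^\top x_i$ by masked aggregation and sends the loss derivative backward to all others. The parties work asynchronously, and so do the threads inside each party.

Their security analysis (Lemma 1 and Theorem 7) rests on two facts. The masks hide each party's term of the score, and even an unmasked term is invariant under a rotation of that party's features and weights. We ask how strong a guarantee these defenses can give over a whole run.

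Earlier work on feature security follows two lines. The first proves that rotation invariance prevents reconstruction, for logistic regression (Hu et al. 2022) and for neural networks (Ye et al. 2022). The second gets past this barrier with extra help: known feature values (Li et al. 2021), binary features (Ye et al. 2022), collusion with a key holder (Weng et al. 2020), or the victim's model (Luo et al. 2021; Jin et al. 2021). Labels are already known to leak through the sign of the derivative (Fu et al. 2022).

The closest idea to ours comes from horizontal federated learning. Repeated secure sums can be separated there when the participants vary and their updates stay nearly constant (Lam et al. 2021; So et al. 2023). Those attacks use side information on participation. In VFB², every party contributes to every sum, the terms change with each sample, and the schedule is hidden. Moreover, separating the parties would still leave the rotation inside each party.

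In this paper, we show that stale reads can defeat both defenses. Our contributions are as follows.

- We identify the feature information that an asynchronous run protects: one rotation for each lockstep class.
- We give a polynomial-time attack that recovers each class up to this rotation. It needs no weights, partial products, known feature values or knowledge of the schedule. To our knowledge, it is the first attack to remove the rotation ambiguity by using asynchrony.
- We derive the consequences for both levels of VFB², and give a read rule that restores the synchronous guarantee.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. The space of symmetric matrices carries the Frobenius norm $\|\cdot\|_F$. We write $L^+$ for the pseudoinverse, $L^*$ for the adjoint, $\operatorname{sym}L=(L+L^*)/2$, and $J=I-\mathbf 1\mathbf 1^\top/n$. The symbol $\lesssim$ hides an absolute constant.

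## 2 Problem Formulation

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$ with $\|x_i\|\le1$, and let $y_i\in\{\pm1\}$. The columns are divided among the parties. They minimize $f=\frac1n\sum_i f_i$, where

$$f_i(w)=\log(1+e^{-y_iw^\top x_i})+\frac\lambda2\|w\|^2,\qquad 0\le\lambda\le1 .$$

For $\lambda>0$ the minimizer is $w^*$. The loss derivative is $\theta_i(w)=-y_i/(1+e^{y_iw^\top x_i})$.

We consider a finite run of VFB²-SGD from $w=0$ with step size $\gamma$. Iterations are numbered $t=0,1,\dots$ in the order in which their aggregations finish. In iteration $t$, an active party draws an independent uniform index $i_t$ and obtains the score $z_t=x_{i_t}^\top\widehat w_t$. It sends the message $(i_t,\vartheta_t)$, where $\vartheta_t=\theta_{i_t}(\widehat w_t)$. Each coordinate $k$ later changes by $-\gamma v_{t,k}$, where

$$v_t=\vartheta_tx_{i_t}+\lambda\widetilde w_t .$$

A coordinate therefore undergoes three atomic events per iteration: the read $\mathsf R_t$ for $\widehat w_t$, the local read $\mathsf Q_t$ for $\widetilde w_t$, and the write $\mathsf W_t$. Its *history* is the total order $\prec$ of these events. For a delay bound $\tau\ge1$, we require

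$$\mathsf R_t\prec\mathsf Q_t\prec\mathsf W_t,\qquad \mathsf R_t\prec\mathsf W_s\ \ (s\ge t),\qquad \mathsf W_s\prec\mathsf R_t\ \ (s<t-\tau).\tag{1}$$

The *schedule* is the family of all histories. It is independent of the indices and otherwise arbitrary, and we condition on it.

Let $A_{t,s}$ be the diagonal matrix whose entry $A_{t,s}(k)$ indicates that $\mathsf W_s\prec\mathsf R_t$ at coordinate $k$. Then

$$\widehat w_t=-\gamma\sum_sA_{t,s}v_s.\tag{2}$$

Only writes with $s<t$ precede $\mathsf R_t$, so $\widehat w_t$ is a function of $i_0,\dots,i_{t-1}$.

**Definition 1.** Coordinates with the same history form a *lockstep class*. For a class $c$, let $X_c$ be its columns of $X$ and $P_c$ the projector onto its coordinates.

Aggregation is ideal and reveals only $z_t$. Our attack is therefore unaffected by better summation protocols (Zhao and Sun 2022; Sun 2026).

The *observer* is a party that knows the loss and sees the numbered messages. A sole active party is always such an observer. Any observer can decode

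$$y_{i_t}=-\operatorname{sign}\vartheta_t,\qquad z_t=y_{i_t}\log(1/|\vartheta_t|-1).\tag{3}$$

Its task is the following.

**Given:** The messages and the numerical parameters of the problem.

**Learn:** Every $X_c$, up to right multiplication by an orthogonal matrix.

**Passivity Constraint:** The observer follows the protocol. It is told neither the schedule nor the classes.

## 3 Disaggregation Framework

The attack has three components. It reads the first $6T$ messages and uses the windows $I_1=[T,2T)$, $I_2=[3T,4T)$ and $I_3=[5T,6T)$. Throughout, $t'=t-\tau-2$.

**Cancelling the Model:** Staleness changes a score by only $O(\gamma\tau)$, so the main part of the score must be removed. Given a baseline $\beta_t(i)\approx x_i^\top\widehat w_{t'}$, define the residual

$$r_t=(\beta_t(i_t)-z_t)/\gamma .$$

We use two baselines, each with a weight $\chi_t$.

- The *repeat baseline* is $\beta_t(i)=x_i^\top\widehat w_{t'}$, with $\chi_t=n\,\mathbb 1[i_t=i_{t'}]$. Whenever the weight is nonzero, $\beta_t(i_t)$ is the observed score $z_{t'}$.
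- The *forecast baseline* is computed by Algorithm 2, with $\chi_t=1$.

**Moment Tables:** For a window $I$, a power $p\in\{0,1,2\}$ and a lag $1\le h\le\tau+1$, form the $n\times n$ table

$$\widehat M_{p,h}=\frac nT\sum_{t\in I}\chi_t\,r_t^p\,e_{i_t}e_{i_{t-h}}^\top .\tag{4}$$

Suppose the model stays near a point $w^\circ$, and put $u_j=\theta_j(w^\circ)x_j$. Given $i_t=i$ and $i_{t-h}=j$, the residual is close to $x_i^\top A_{t,t-h}u_j$ plus a term that does not involve $j$.

At lag $\tau+1$ the mask is the identity, so the first moment gives $X$ up to one global rotation. In the same rotated basis, the quadratic part of the second moment gives the operator

$$\mathcal T_h(S)=\frac1T\sum_{t\in I_3}A_{t,t-h}\,S\,A_{t,t-h}$$

on symmetric matrices.

**Disagreement Operator:** The average number of messages that a read finds at exactly one of the coordinates $k,k'$ is

$$\delta_{kk'}=\frac1T\sum_{t\in I_3}\sum_{h=1}^\tau|A_{t,t-h}(k)-A_{t,t-h}(k')| .$$

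Define

$$\mathcal D(S)=\sum_{h=1}^\tau\big[\mathcal T_h(I)S+S\,\mathcal T_h(I)-2\mathcal T_h(S)\big].\tag{5}$$

Since $a+a'-2aa'=|a-a'|$ for bits, we have $\mathcal D(S)_{kk'}=\delta_{kk'}S_{kk'}$. If different classes disagree, the projector onto $\ker\mathcal D$ is therefore $\Pi(S)=\sum_cP_cSP_c$. Expanding this formula gives, for any vectors $g,a$,

$$Ha:=\Pi(ga^\top+ag^\top)g-\Pi(gg^\top)a=\sum_c\|P_cg\|^2P_ca .\tag{6}$$

For a random $g$, the eigenspaces of $H$ are the classes.

Finding blocks from the near-kernel of a commutator operator is the method of Maehara and Murota (2011). Using higher moments to remove a rotation is familiar from independent component analysis (Cardoso 1998). The difficulty here is that the masks are never observed and may change arbitrarily over time.

## 4 Feature Reconstruction Algorithms

The parameters $\delta$ and $\sigma$ are defined in Section 5. A step that is undefined returns zero.

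**Algorithm 1: Recovering the lockstep classes.**

1. Decode the scores by (3). Let $\widehat\theta_i$ be the first $\vartheta_t$ with $t\in I_1$ and $i_t=i$. Put $\widehat\Theta=\operatorname{diag}(\widehat\theta_i)$.
2. Form the tables (4) on $I_3$.
3. Let $\Lambda$ hold the top $d$ eigenvalues of $\operatorname{sym}(J\widehat\Theta\widehat M_{1,\tau+1}J)$, and let $F$ hold orthonormal eigenvectors for them. Project each row of $\sqrt n\,\widehat M_{1,\tau+1}JF\Lambda^{-1/2}$ onto the unit ball. Call the result $\widehat X$, and put $\widehat u_j=\widehat\theta_j\widehat x_j$.
4. Define $\widehat\Phi(a,b,S)=n^{-1/2}(a+b^\top\widehat u_j+\widehat u_j^\top S\widehat u_j)_{j\le n}$. Let $\widehat\Psi$ be the $S$-component of $\widehat\Phi^+$. Put $\widehat{\mathcal T}_h=\widehat\Psi\,\widehat\Theta^2\widehat M_{2,h}\widehat\Psi^*$.
5. Form $\widehat{\mathcal D}$ by (5) and symmetrize it. Let $\widehat\Pi$ be its spectral projector for eigenvalues below $\delta/2$.
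6. Draw $g\sim\mathcal N(0,I_d)$. Form $\widehat H$ from $\widehat\Pi$ by the definition in (6) and symmetrize it. Cut its sorted eigenvalues at all gaps above $\Delta/2$, where $\Delta=10^{-4}d^{-4}$.
7. For each group, output $\widehat XQ$, where $Q$ holds its orthonormal eigenvectors.

**Algorithm 2: The forecast baseline.**

1. Form the tables on $I_1$ with $\beta_t=0$ and $\chi_t=1$, and run step 3 above. Put $\psi_j=\widehat u_j-\frac1n\sum_i\widehat u_i$.
2. For each sample $i$, compute
$$\check x_i=-\frac n{\gamma T}\sum_{t\in I_2}\mathbb 1[i_t=i]\,z_t\,\psi_{i_{t-\tau-1}} .$$
3. Let $k_0=\lceil16\sigma^{-4}\log(200dT)\rceil$. For $t\in I_3$, put $\beta_t(i)=\check x_i^\top p_t$, where $p_t$ minimizes
$$\sum_{s=t'-k_0}^{t'-1}(\check x_{i_s}^\top p-z_s)^2\quad\text{over }\|p\|\le\frac4{\lambda\sigma^2}.$$

## 5 Theoretical Analysis

All proofs are in the supplement. The attack uses two assumptions, with $\delta,\sigma\in(0,1]$.

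**Assumption 1 (Separated Classes).** $\delta_{kk'}\ge\delta$ whenever $k$ and $k'$ lie in different lockstep classes.

**Assumption 2 (General Position at $w^\circ$).** The vectors $u_j=\theta_j(w^\circ)x_j$ do not lie near a quadric. That is, for all $a\in\mathbb R$, $b\in\mathbb R^d$ and symmetric $S$,

$$\frac1n\sum_j(a+b^\top u_j+u_j^\top Su_j)^2\ge\sigma^2(a^2+\|b\|^2+\|S\|_F^2).$$

### 5.1 What Remains Hidden

**Theorem 1.** Fix the labels, indices, schedule and step size. Two feature matrices with the same Gram matrix $X_cX_c^\top$ for every lockstep class produce identical messages.

This is the known rotation argument, applied to each class. It needs neither assumption. Our main result is its converse.

### 5.2 What Leaks

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\eta\in(0,1]$ and $N=\max\{2,d,\tau,1/\sigma,1/\delta,1/\eta,\log n\}$. Consider either case:

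- **(a) Start of training.** Let $w^\circ=0$, $T=\lceil n^2N^C\rceil$ and $\gamma\le n^{-2}N^{-2C}$. Use the repeat baseline.
- **(b) After convergence.** Let $\lambda>0$, $w^\circ=w^*$, $\gamma\le(\lambda/N)^C$ and $T=\lceil n/\gamma^5\rceil$. Use the forecast baseline.

Under Assumptions 1 and 2, Algorithm 1 reads $6T$ messages and runs in time polynomial in $T$. With probability at least $0.9$, it outputs, in some order, one matrix $\widehat X_c$ per lockstep class, and

$$\min_{O\text{ orthogonal}}\|\widehat X_c-X_cO\|_F\le\eta\sqrt n\qquad\text{for every }c .$$

**Remark 1.** The convergence theorem for VFB²-SGD prescribes $\gamma=O(\epsilon)$ and order $\epsilon^{-1}\log(1/\epsilon)$ iterations for accuracy $\epsilon$. In case (a), $T$ does not depend on $\gamma$. For small $\epsilon$, the attack therefore ends long before training does.

**Remark 2.** In case (b), fix all parameters except $n$ and take $\gamma=(\lambda/N)^C$. The attack then uses $n\operatorname{polylog}n$ messages. This is optimal in $n$ up to logarithmic factors, because a sample that has not been drawn has no effect on the messages.

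The security definition of Zhang et al. concerns exact real messages and places no limit on computation. In that model, a small step size is unnecessary.

**Corollary 1.** For each $\lambda$, there is a countable set of step sizes outside which the following holds. Let $X$ be rational, and let $T$ and the assumptions be as in case (a). Then a computationally unbounded observer achieves the recovery guarantee of Theorem 2, with no upper bound on $\gamma$.

General position is typical of continuous data, and it cannot simply be dropped.

**Proposition 1.**

1. Let $\lambda>0$, and draw the vectors $y_jx_j$ independently from a density on the unit ball. There is $\sigma>0$ such that, almost surely for all large $n$, Assumption 2 holds at both $0$ and $w^*$.
2. There are two datasets with different unordered pairs of party Gram matrices whose messages have the same distribution. Here $\lambda=0$, and each party independently misses the latest message with probability $1/2$.

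## 6 Security Analysis

We apply the results to the honest-but-curious threat model, without collusion. Delay $\tau=1$ suffices. In the two random schedules below, $0<p\le1/2$ and all choices are independent across parties and reads. Any two coordinates in different classes then disagree with probability at least $2\delta$. By Hoeffding's inequality, Assumption 1 fails with probability at most $d^2e^{-2T\delta^2}$.

**Asynchrony between parties:** Suppose each party reads and writes its block atomically, and misses the latest message with probability $p$. The classes are the parties, and we may take $\delta=p/2$.

Theorem 2 recovers every party's feature matrix up to its own rotation, as an unordered list. This is all that the unmasked partial products could reveal about those matrices. The rotations in Lemma 1 of Zhang et al. remain hidden, but no aggregation protocol can enlarge this ambiguity.

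**Asynchrony inside a party:** The analysis of VFB² treats a block update as atomic. Suppose instead that its shared-memory level is lock-free, as in Hogwild! (Niu et al. 2011). With probability $p$, a read finds the latest message applied to only the first $j$ coordinates of the block. Here $j$ is uniform on $\{0,\dots,d_\ell-1\}$ and $d_\ell$ is the block size. Otherwise the message is fully applied.

Every coordinate is now its own class, and we may take $\delta=p/(2d)$. Theorem 2 recovers **every raw feature column, up to order and sign**. If the entries are multiples of a known unit $s$, taking $\eta<s/(2\sqrt n)$ and rounding makes the recovery exact. The rotation argument for feature security thus fails for this implementation.

**Restoring the synchronous guarantee:** Number the iterations in advance, and let all parties apply messages in that order. Each party answers read $t$ from a stored copy of its block that contains exactly the messages $s<t-\tau$. The parties may still drift apart in real time, but all coordinates have the same logical history. By Theorem 1, the messages depend on the features only through $XX^\top$.

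## 7 Conclusion

For data in general position and separated classes, VFB²-SGD protects one rotation per lockstep class. Feature security is thus governed by the consistency of reads, however the sums are masked.

These are limits on provable security, and we do not claim a practical attack. The exponent $C$ is large and has not been optimized. Assumption 2 requires $n\ge(d+1)(d+2)/2$ and excludes one-hot encodings. We have not proved the attack for the SVRG and SAGA variants or for sample-dependent schedules.

# Supplementary Materials

## A Preliminaries

We use the following standard facts.

**(F) Matrix Freedman inequality** (Tropp 2011). Let $Y_1,\dots,Y_m$ be adapted random matrices with at most $D$ rows and columns. Let $\mathbb E_j$ condition on the past of $Y_j$. Suppose $\|Y_j\|\le\nu b$, and both $\|\mathbb E_jY_jY_j^\top\|$ and $\|\mathbb E_jY_j^\top Y_j\|$ are at most $\nu b^2$. Then, for $0<\varepsilon\le b$,

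$$\Pr\Big[\Big\|\frac1m\sum_j(Y_j-\mathbb E_jY_j)\Big\|>\varepsilon\Big]\le2D\exp\Big(-\frac{m\varepsilon^2}{4\nu b^2}\Big).$$

**(DK) Eigenspace perturbation** (Davis and Kahan 1970). Let an eigenvalue of a self-adjoint operator be at distance at least $\Delta$ from its other eigenvalues. After a self-adjoint perturbation of norm $\varepsilon\le\Delta/4$, the spectral projector for eigenvalues within $\Delta/2$ of it keeps its rank and changes by at most $2\varepsilon/\Delta$.

**(W) Pseudoinverse perturbation** (Wedin 1973). Matrices of equal rank satisfy $\|L^+-\widehat L^+\|\le2\|L^+\|\,\|\widehat L^+\|\,\|L-\widehat L\|$.

**(P) Polar decomposition.** A square matrix $R$ with $\|R^\top R-I\|\le\varepsilon$ is within $\varepsilon$ of an orthogonal matrix.

**Parameters.** Put $B=\tau$ in case (a). In case (b), put $B=20(k_0+\tau)/\sigma$ and $B_0=2/(\lambda\gamma)$. For a small absolute constant $c_0$, let

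$$\xi=\frac{c_0\eta\delta\sigma^5}{\tau B^2d^6},\qquad\rho=\frac\xi{\tau B}.$$

Fix a large absolute constant $C_1$. The constants hidden in $\lesssim$ depend on neither $c_0$ nor $C_1$. If $C$ in Theorem 2 is large enough, then

$$\text{(a)}\quad T\ge C_1n^2\tau^5\xi^{-2}\log(2n\tau),\qquad\gamma\le\frac\rho{C_1T};\tag{7}$$

$$\text{(b)}\quad T\ge C_1n\tau B_0^4\xi^{-2}\log(2nd\tau),\qquad\gamma\le\frac{\lambda\rho^2}{C_1(\tau+\log T)}.\tag{8}$$

Indeed, in case (a), $1/\xi$ and $1/\rho$ are bounded by fixed polynomials in $N$. In case (b), substitute $T=\lceil n/\gamma^5\rceil$. Both conditions then follow once $1/\gamma$ exceeds a fixed polynomial in $N/\lambda$ and $\log(1/\gamma)$, which $\gamma\le(\lambda/N)^C$ ensures.

In particular, $\gamma\tau\le1/12$ and $T\ge4\tau+4$. In case (b), also $B\le B_0$ and $k_0\le T$.

Finally, put $\Theta=\operatorname{diag}(\theta_j(w^\circ))$ and $V=J\Theta X/\sqrt n$. We have $\|Vb\|^2=\min_a\frac1n\sum_j(a+b^\top u_j)^2$. Assumption 2 therefore gives

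$$\sigma^2I\preceq V^\top V\preceq X^\top X/n\preceq I.\tag{9}$$

## B Proof of Theorem 1

Follow the common history of a class $c$ up to $\mathsf R_t$. Its block starts at $X_c^\top0$. If $\mathsf Q_s$ reads $X_c^\top\alpha$, then $\mathsf W_s$ subtracts $\gamma X_c^\top(\vartheta_se_{i_s}+\lambda\alpha)$.

Thus the block read at $\mathsf R_t$ is $X_c^\top\alpha_{t,c}$, where $\alpha_{t,c}$ depends only on the history and the messages before $t$. Consequently,

$$z_t=\sum_c(X_cX_c^\top\alpha_{t,c})_{i_t}.$$

Induction on $t$ proves the claim. ∎

## C Proof of Theorem 2

**Lemma 1.** Always $\|v_s\|\le3$, and $\|\widehat w_s\|\le2/\lambda$ if $\lambda>0$. With probability at least $0.98$, the following event $\mathcal E$ holds:

$$\|\widehat\Theta-\Theta\|\le\rho,\qquad\|v_s-u_{i_s}-\lambda w^\circ\|\le2\rho\quad\text{for all }T/2\le s<6T .$$

*Proof.* Let $w_s=-\gamma\sum_{r<s}v_r$ and $G=\max_s\|v_s\|$. By (1), $\widetilde w_s$ contains all writes $r<s-\tau$, and none with $r=s$ or $r>s+\tau$. Hence

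$$\|\widetilde w_s-w_s\|\le2\gamma\tau G,\qquad\|\widehat w_s-w_s\|\le\gamma\tau G .$$

The recursion

$$w_{s+1}=(1-\gamma\lambda)w_s-\gamma\vartheta_sx_{i_s}-\gamma\lambda(\widetilde w_s-w_s)$$

gives $\lambda\|w_s\|\le1+2\gamma\lambda\tau G$. Therefore $G\le2+4\gamma\lambda\tau G$, so $G\le3$. For $\lambda>0$, it follows that $\|\widehat w_s\|\le1/\lambda+9\gamma\tau\le2/\lambda$.

Every index appears in $I_1$, except with probability $ne^{-T/n}\le0.01$. Each $\theta_i$ is $\frac14$-Lipschitz. It thus suffices to show that $\widehat w_s$ and $\widetilde w_s$ stay within $\rho$ of $w^\circ$ with probability $0.99$.

In case (a), their norms are at most $3\gamma(6T+\tau)\le\rho$.

In case (b), let $w'_s$ be synchronous SGD with the same indices. Each map $w\mapsto w-\gamma\nabla f_i(w)$ is a $(1-\gamma\lambda)$-contraction. Since $\|v_s-\nabla f_{i_s}(w_s)\|\le7\gamma\tau$, we get $\|w_s-w'_s\|\le7\gamma\tau/\lambda$.

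Both $\|w'_s\|$ and $\|w^*\|$ are at most $1/\lambda$, so $\|\nabla f_i(w'_s)\|\le2$. Strong convexity gives

$$\mathbb E\|w'_{s+1}-w^*\|^2\le(1-2\gamma\lambda)\,\mathbb E\|w'_s-w^*\|^2+4\gamma^2 .$$

By (8), for $s\ge T/2$ this yields $\mathbb E\|w'_s-w^*\|\le e^{-\gamma\lambda s}/\lambda+\sqrt{2\gamma/\lambda}\le\rho/4$.

Changing $i_r$ moves $w'_s$ by at most $2\gamma(1-\gamma\lambda)^{s-1-r}$. The squares of these bounds sum to at most $4\gamma/\lambda$. The bounded differences inequality (McDiarmid 1989) gives

$$\Pr[\|w'_s-w^*\|>\rho/2]\le\exp(-\lambda\rho^2/(32\gamma)).$$

By (8), a union bound over $s<6T$ costs at most $0.01$. Finally, $\widehat w_s$ and $\widetilde w_s$ are within $13\gamma\tau/\lambda\le\rho/2$ of $w'_s$. ∎

Let $\mathcal F_t$ be generated by the indices $i_s$ with $s<t'$. Define

$$D_t=\sum_{s=t'-\tau}^{t-1}(A_{t,s}-A_{t',s})(u_{i_s}+\lambda w^\circ).$$

There are $2\tau+2\le4\tau$ terms, and $\|\lambda w^\circ\|\le1$. By (2), for $t$ in any of the three windows,

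$$\|D_t\|\le8\tau,\qquad\text{and on }\mathcal E,\quad\|(\widehat w_{t'}-\widehat w_t)/\gamma-D_t\|\le8\tau\rho.\tag{10}$$

**Lemma 2.** Form the tables on a window $I$ from $\mathcal F_t$-measurable baselines. Put $\kappa=1$ if $\chi_t=1$, and $\kappa=n$ for the repeat weight. Let $B'\ge\tau$ and $T\ge C_1n\kappa\tau B'^4\xi^{-2}\log(2n\tau)$.

Outside an event of probability $0.01$, the following implication holds. If $\mathcal E$ occurs and $|\beta_t(i)-x_i^\top\widehat w_{t'}|\le\gamma B'$ for all $i$ and $t\in I$, then

$$\|\widehat M_{1,\tau+1}-M_1\|\lesssim\xi+\tau\rho,\qquad\|\widehat M_{2,h}-M_{2,h}\|\lesssim\xi+\tau B'\rho .$$

Here $\|M_{2,h}\|\lesssim B'^2$, and for some random coefficients that do not depend on $j$,

$$n(M_1)_{ij}=x_i^\top u_j+a_i,\qquad n(M_{2,h})_{ij}=\frac1T\sum_{t\in I}(x_i^\top A_{t,t-h}u_j)^2+b_{h,i}^\top u_j+a_{h,i}.\tag{11}$$

*Proof.* Let $\varepsilon_t(i)$ be $(\beta_t(i)-x_i^\top\widehat w_{t'})/\gamma$, clipped to $[-B',B']$. It is $\mathcal F_t$-measurable. Put

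$$r_t^\circ=\varepsilon_t(i_t)+x_{i_t}^\top D_t,\qquad Y_t=n\chi_t(r_t^\circ)^pe_{i_t}e_{i_{t-h}}^\top .$$

Always $|r_t^\circ|\le9B'$. Let $M_{p,h}=\frac1T\sum_{t\in I}\mathbb E[Y_t\mid\mathcal F_t]$ and $M_1=M_{1,\tau+1}$.

*Form of the means.* Condition on $\mathcal F_t$, $i_t=i$ and $i_{t-h}=j$. Since $t-h>t'$, we have $A_{t',t-h}=0$. Thus

$$r_t^\circ=x_i^\top A_{t,t-h}u_j+Z,$$

where the conditional law of $(Z,\chi_t)$ does not depend on $j$, and $\chi_t$ has mean one. Expanding the powers and using $A_{t,t-\tau-1}=I$ gives (11). Also $M_{0,h}=\mathbf 1\mathbf 1^\top/n$. The entries of $M_{2,h}$ are at most $81B'^2/n$, which bounds its norm.

*Concentration.* Split $I$ into residue classes modulo $\tau+3$. Within a class, $Y_t$ is measurable with respect to the next field $\mathcal F_{t+\tau+3}$. Moreover,

$$\mathbb E[\chi_t^2e_{i_t}e_{i_t}^\top\mid\mathcal F_t]=\mathbb E[\chi_t^2e_{i_{t-h}}e_{i_{t-h}}^\top\mid\mathcal F_t]=(\kappa/n)I .$$

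So (F) applies with $\nu=n\kappa$ and $b=81B'^2$. A union bound over the residue classes, $p$ and $h$ gives $\|\frac1T\sum_tY_t-M_{p,h}\|\le\xi$ for all tables, except with probability $0.01$.

*Actual residuals.* Under the hypotheses, (10) gives $|r_t-r_t^\circ|\le8\tau\rho$ and $|r_t^2-(r_t^\circ)^2|\lesssim\tau B'\rho$. The resulting error tables are dominated entrywise by these factors times $\widehat M_{0,h}$. This nonnegative matrix has norm at most $1+\xi$, and entrywise domination implies domination in operator norm. ∎

**Lemma 3.** Suppose $\|\widehat M_{1,\tau+1}-M_1\|\lesssim\xi$ and $\|\widehat\Theta-\Theta\|\le\rho$. Put $\varepsilon_1=\sqrt d\,\xi/\sigma^2$. Then, for some orthogonal $O$, step 3 of Algorithm 1 gives

$$\frac1n\|\widehat X-XO\|_F^2\lesssim\varepsilon_1^2,\qquad\frac1n\sum_j\|\widehat u_j-O^\top u_j\|^2\lesssim\varepsilon_1^2 .$$

*Proof.* Right multiplication by $J$ removes the terms $a_i$ in (11). Thus $M_1J=XV^\top/\sqrt n$ has norm at most one, and $J\Theta M_1J=VV^\top$.

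The symmetric matrix in step 3 is therefore within $O(\xi)$ of $VV^\top$. By (9) and Weyl's inequality, $\Lambda\succeq\sigma^2I/2$.

Put $R=V^\top F\Lambda^{-1/2}$. Then

$$\|R^\top R-I\|=\|\Lambda^{-1/2}(F^\top VV^\top F-\Lambda)\Lambda^{-1/2}\|\lesssim\xi/\sigma^2 .$$

By (P), $\|R-O\|\lesssim\xi/\sigma^2$ for some orthogonal $O$. Also $\widehat M_{1,\tau+1}JF\Lambda^{-1/2}$ is within $O(\xi/\sigma)$ of $XR/\sqrt n$.

Passing to the Frobenius norm costs a factor $\sqrt d$. Projecting rows onto the unit ball cannot increase the error. The bound for $\widehat u_j$ follows from $|\widehat\theta_j|\le1$ and $\rho\le\varepsilon_1$. ∎

**Lemma 4.** In case (b), the baseline of Algorithm 2 is $\mathcal F_t$-measurable. Outside an event of probability $0.04$, the event $\mathcal E$ implies

$$|\beta_t(i)-x_i^\top\widehat w_{t'}|\le\gamma B\qquad\text{for all }i\text{ and }t\in I_3 .$$

*Proof.* The gaps between windows make $\psi$ measurable with respect to $\mathcal F_t$ for $t\in I_2$. They do the same for $\check x$ and $\beta_t$ when $t\in I_3$. Always $\|\psi_j\|\le2$ and $\sum_j\psi_j=0$. Define

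$$\Gamma_0=\frac1n\sum_ju_j\psi_j^\top,\qquad\Gamma=-\frac1{\gamma T}\sum_{t\in I_2}\widehat w_t\psi_{i_{t-\tau-1}}^\top .$$

We establish four estimates, each with failure probability at most $0.01$.

*(i) $\Gamma_0$ is well conditioned.* The zero baseline satisfies Lemma 2 on $I_1$ with $B'=B_0$. Its first-moment error is $O(\xi)$. Lemma 3 gives $\|\Gamma_0-V^\top VO\|\lesssim\varepsilon_1$ for some orthogonal $O$. By (9), the least singular value of $\Gamma_0$ is at least $3\sigma^2/4$.

*(ii) $\Gamma$ is close to $\Gamma_0$.* By (10), $\Gamma$ is within $16\tau\rho$ of the average of

$$(D_t-\widehat w_{t'}/\gamma)\,\psi_{i_{t-\tau-1}}^\top .$$

Given $\mathcal F_t$, the only part of the first factor that depends on $i_{t-\tau-1}$ is $u_{i_{t-\tau-1}}$. Since $\psi$ is centered, the conditional mean is $\Gamma_0$.

Apply (F) on residue classes modulo $\tau+3$, with $\nu=1$ and $b=18B_0$. This gives $\|\Gamma-\Gamma_0\|\lesssim\xi$, so $\|\Gamma^{-1}\|\le2/\sigma^2$.

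*(iii) Every $\check x_i$ is close to $\Gamma^\top x_i$.* Conditional on all indices before $t$, the vector $-n\mathbb 1[i_t=i]z_t\psi_{i_{t-\tau-1}}/\gamma$ has mean $-(x_i^\top\widehat w_t)\psi_{i_{t-\tau-1}}/\gamma$. These means average to exactly $\Gamma^\top x_i$.

Apply (F) with $\nu=n$, $b=2B_0$ and $\varepsilon=\gamma\lambda\sigma^2$. The exponent is $-T\sigma^4/(4nB_0^4)$. By (8) and a union bound,

$$\max_i\|\check x_i-\Gamma^\top x_i\|\le\gamma\lambda\sigma^2.\tag{12}$$

*(iv) The short regressions are well conditioned.* Apply (F) with $\nu=b=1$ and $\varepsilon=\sigma^2/2$. By (9) and the choice of $k_0$,

$$\frac1{k_0}\sum_{s=t'-k_0}^{t'-1}x_{i_s}x_{i_s}^\top\succeq\frac{\sigma^2}2I\qquad\text{for all }t\in I_3.\tag{13}$$

Now fix $t\in I_3$. By (12), every feasible $p$ satisfies $|\check x_i^\top p-x_i^\top\Gamma p|\le4\gamma$ for all $i$. By (2), every $s$ in the regression satisfies $|z_s-x_{i_s}^\top\widehat w_{t'}|\le3\gamma(k_0+\tau)$. The sum of these two bounds is at most $E=5\gamma(k_0+\tau)$.

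The point $\Gamma^{-1}\widehat w_{t'}$ is feasible and has residuals at most $E$. So the root mean square residual of $p_t$ is at most $E$, and that of $x_{i_s}^\top(\Gamma p_t-\widehat w_{t'})$ is at most $2E$. By (13), $\|\Gamma p_t-\widehat w_{t'}\|\le2\sqrt2E/\sigma$. Hence

$$|\beta_t(i)-x_i^\top\widehat w_{t'}|\le4\gamma+2\sqrt2E/\sigma\le\gamma B .\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 2 on $I_3$ with $B'=B$. Its baseline hypothesis is trivial in case (a) and follows from Lemma 4 in case (b). With probability at least $0.93$, the event $\mathcal E$ holds and all the tables used by Algorithm 1 are within $O(\xi)$ of (11).

Let $O$ be given by Lemma 3. Replace $x_i$ and $u_i$ by $O^\top x_i$ and $O^\top u_i$, and conjugate all masks and projectors by $O$. This preserves Assumption 2, the formulas (11), and the spectrum of $\mathcal D$.

*Recovering $\mathcal T_h$.* Define $\Phi$ and $\Psi$ as in step 4, using the true $u_j$. Assumption 2 says that the least singular value of $\Phi$ is at least $\sigma$. In particular, $\Phi^+\Phi=I$.

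Let $\pi$ and $\pi_0$ extract $S$ and $(a,b)$ from $(a,b,S)$, so that $\Psi=\pi\Phi^+$. Since $(u_i^\top Au_j)^2=\langle u_iu_i^\top,Au_ju_j^\top A\rangle$, equation (11) gives

$$\Theta^2M_{2,h}=\Phi\pi^*\mathcal T_h\pi\Phi^*+L_h\pi_0\Phi^*$$

for some linear map $L_h$. Now $\Phi^*\Psi^*=\pi^*$ and $\pi_0\pi^*=0$. Therefore

$$\Psi\,\Theta^2M_{2,h}\Psi^*=\mathcal T_h .$$

The map $u\mapsto(1,u,uu^\top)$ is $3$-Lipschitz on the unit ball, so Lemma 3 gives $\|\widehat\Phi-\Phi\|\lesssim\varepsilon_1$. For small $c_0$ this is at most $\sigma/2$. By (W), $\|\widehat\Psi-\Psi\|\lesssim\varepsilon_1/\sigma^2$. Using $\|M_{2,h}\|\lesssim B^2$, we obtain

$$\|\widehat{\mathcal T}_h-\mathcal T_h\|\lesssim\frac{\xi+\rho B^2}{\sigma^2}+\frac{B^2\varepsilon_1}{\sigma^3}\lesssim\frac{B^2\sqrt d\,\xi}{\sigma^5}.$$

*Recovering $\Pi$.* Since $\|I\|_F=\sqrt d$, equation (5) gives

$$\|\widehat{\mathcal D}-\mathcal D\|\lesssim\frac{\tau B^2d\,\xi}{\sigma^5}=\frac{c_0\eta\delta}{d^5}.$$

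The operator $\mathcal D$ is self-adjoint with eigenvalues $\delta_{kk'}$. These are zero within classes and at least $\delta$ between classes. By (DK), $\|\widehat\Pi-\Pi\|\lesssim c_0\eta/d^5$.

*Recovering the classes.* By (6), $H=\sum_c\|P_cg\|^2P_c$. Its eigenvalues are independent chi-squared variables. Such a variable is a $\chi_1^2$ variable plus an independent term, and the $\chi_1^2$ density is decreasing. It therefore falls in any given interval of length $2\Delta$ with probability at most

$$\Pr[\chi_1^2\le2\Delta]\le2\sqrt{\Delta/\pi}.$$

A union bound over at most $d^2/2$ pairs shows that all gaps exceed $\Delta$ with probability at least $0.99$. By Markov's inequality, $\|g\|^2\le100d$ with probability at least $0.99$. On these events,

$$\|\widehat H-H\|\le3\|g\|^2\,\|\widehat\Pi-\Pi\|\lesssim c_0\eta\Delta .$$

For small $c_0$, this is at most $\Delta/8$. Step 6 then produces exactly one group per class. By (DK), its basis $Q_c$ satisfies $\|Q_cQ_c^\top-P_c\|\lesssim c_0\eta$.

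*Recovering the features.* Let $E_c$ hold the rotated coordinate vectors of class $c$. Then $P_c=E_cE_c^\top$, and the original matrix $X$ satisfies $XOE_c=X_c$.

Apply (P) to $E_c^\top Q_c$, and note that $\|(I-P_c)Q_c\|\lesssim c_0\eta$. This gives an orthogonal $O_c$ with $\|Q_c-E_cO_c\|\lesssim c_0\eta$. Hence

$$\|\widehat XQ_c-X_cO_c\|_F\le\|\widehat X-XO\|_F+\|X\|_F\,\|Q_c-E_cO_c\|\lesssim c_0\eta\sqrt n .$$

For small $c_0$, this is at most $\eta\sqrt n$. The total failure probability is at most $0.09$. Every step is an average, an eigendecomposition or a least-squares problem of size polynomial in $T$. ∎

## D Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** An instance consists of a rational feature matrix, labels, a finite index sequence and a finite schedule. There are countably many instances. For each one, every $\vartheta_t$ is a real analytic function of $\gamma\in\mathbb R$, since it is a finite composition of polynomials and logistic functions.

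Two distinct analytic functions on $\mathbb R$ agree at only countably many points. Exclude those points for every pair of such functions.

At any remaining $\gamma$, two instances with the same first $6T$ messages have the same first $6T$ messages at every step size. The observed messages therefore determine those of the same run with step size $n^{-2}N^{-2C}$. Apply Theorem 2(a) to the latter. ∎

**Proof of Proposition 1.** For part 1, note that $\theta_j(w)x_j=F_w(y_jx_j)$, where $F_w(s)=-s/(1+e^{w^\top s})$. The map $F_w$ is analytic and has derivative $-I/2$ at the origin. For any nonzero polynomial $p$, the analytic function $p\circ F_w$ is thus not identically zero, and it vanishes only on a null set.

Hence the population second-moment operator of $(1,u,uu^\top)$ is positive definite for every $w$. It is continuous in $w$, so its least eigenvalue has a positive minimum on the ball $\|w\|\le1/\lambda$. The entries being averaged are bounded and Lipschitz in $w$, so the empirical operators converge uniformly on this ball almost surely. The ball contains both $0$ and $w^*$.

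For part 2, take $n=3$ and two parties with three features each. Give them the Gram matrices

$$K_1=\tfrac12I+\tfrac14E,\qquad K_2=\tfrac12I-\tfrac14E .$$

Here $E$ is symmetric with zero diagonal. Its upper entries are $(1,1,1)$ in the first dataset and $(1,1,-1)$ in the second. Since $\|E\|\le2$, both $K_1$ and $K_2$ are positive semidefinite. All samples have norm one, and the unordered pairs $\{K_1,K_2\}$ differ between the datasets.

Let $a_t,a'_t$ be the independent fair bits indicating whether the two parties have applied message $t-1$ at read $t$. Then

$$z_t=-\gamma\sum_{s<t-1}\vartheta_s\mathbb 1[i_s=i_t]-\gamma\vartheta_{t-1}\Big(\frac{a_t+a'_t}2\,\mathbb 1[i_{t-1}=i_t]+\frac{a_t-a'_t}4\,E_{i_ti_{t-1}}\Big).$$

Swapping $a_t$ and $a'_t$ flips the sign of the last term and changes nothing else. The law of each message, given the earlier messages, therefore does not depend on the signs in $E$. ∎
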